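\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RRR}{\overline{\mathbb{R}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\begin{document}

\title[Quantitative Sklar's theorem]{A sharp quantitative Sklar's theorem in the imprecise setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the main theorem of M.~Omladi\v{c} and N.~Stopar, \textsl{A full scale Sklar's theorem in the imprecise setting}. It represents a $p$-box with fixed margins by a coherent imprecise copula, provided that an inequality holds for every finite union of rectangles. We show, in every fixed dimension $d\geqslant2$, that the inequalities for unions with at most $N$ vertices already give such a representation up to a uniform error of order $N^{-1}(\log N)^{d-1/2}$. For continuous margins this order is optimal, even among $p$-boxes that are coherent on every set of $N$ points. In particular, no test that inspects a bounded number of points at a time characterizes coherent imprecise copulas. The tools are: (1) discrepancy of boxes; (2) copulas with many freely adjustable values; and (3) a patchwork that encodes flows on expander graphs in a $p$-box. For $p$-boxes without fixed margins we obtain the same order, with a family of imprecise copulas in place of a single one.
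\end{abstract}
\maketitle

\section{Introduction}

Sklar's theorem \cite{Skla} separates a joint distribution into its margins and a copula (see \cite{DuSe} for the general theory). When the distribution is known only to lie between two bounds $A\leqslant B$, that is, in a $p$-box \cite{PeViMoMi}, one wants to separate the bounds in the same way. The role of the copula is then taken by a \emph{coherent imprecise copula}, the pair $(P,Q)$ formed by the pointwise infimum and supremum of a nonempty set of copulas.

Montes et al.\ \cite{MoMiPeVi} proposed to describe bivariate imprecise copulas by four inequalities for a single rectangle, and proved one direction of an imprecise Sklar's theorem. Omladi\v{c} and Stopar \cite{OmSt1} showed that these inequalities do not imply coherence. In \cite[Theorem 12]{OmSt2} they obtained both directions: two quasi-distributions $A\leqslant B$ with common margins $\bF$ can be written as $P(\bF)$ and $Q(\bF)$, with $(P,Q)$ coherent, if and only if analogous inequalities hold for \emph{all finite unions} of rectangles. Multivariate versions appear in \cite{OmSt3}, and Klement et al.\ \cite{KlEtAl} carried the coherence criterion over to semicopulas and to a class of standardized functions. Recent work on discrete imprecise copulas can be found in \cite{KoPe,KoPeSt}.

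These criteria involve unions of unbounded complexity, and they give no conclusion if only the unions up to a certain size have been tested. The purpose of this paper is to determine what such a partial test is worth. Put
\[
 \eps_N=\frac{(\log N)^{d-1/2}}{N},\qquad N\geqslant2 .
\]
Our main result, Theorem \ref{thm:main}, says that for a $d$-variate $p$-box with fixed margins the inequalities for unions with at most $N$ vertices, counted with multiplicity, yield Sklar's representation with an error $O(\eps_N)$. The constant depends only on $d$. The exact representation of \cite{OmSt2,OmSt3} follows by letting $N\to\infty$. For comparison, a mesh with $N$ points resolves a quasi-copula only up to an error of order $N^{-1/d}$. The harder half of the theorem says that for continuous margins the order $\eps_N$ cannot be improved in any dimension, not even for $p$-boxes that agree on any $N$ points with a coherent one. Theorem \ref{thm:general} treats varying margins, in the spirit of \cite[Theorem 14]{OmSt2}.

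The upper bound combines the idea of sparsifying a mixed strategy (cf.\ Alth\"ofer \cite{Alth}), the halving method going back to Beck \cite{Beck}, and Nikolov's bound \cite{Niko} for Tusn\'ady's problem on the discrepancy of boxes. Nikolov's bound was recently shown to be sharp by Wei \cite{Wei} for $d=2$ and by Wengiel \cite{Weng} and Lei \cite{Lei} for $d\geqslant3$. The related small ball problem was solved by Bilyk, Neumayer and Ullrich \cite{BiNeUl}. A discrepancy lower bound does not by itself answer our question, since an incoherent $p$-box may violate many inequalities, and we must make sure that \emph{all} of them are long. The construction that achieves this is the principal new ingredient of the paper.

Section \ref{sec:local} introduces the local conditions and proves the upper estimate. Section \ref{sec:tools} provides the copulas used as building blocks, and Section \ref{sec:example} assembles them into the extremal $p$-box. The Sklar type theorems are collected in Section \ref{sec:sklar}.

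\section{Local vs.\ global coherence}\label{sec:local}

The dimension $d\geqslant2$ is fixed. All constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. We write $[n]=\{1,\dots,n\}$ and $\RRR=[-\infty,\infty]$.

For a nondegenerate box $R\subseteq\RRR^d$ let $m_R(\by)=(-1)^j$ if $\by$ is a vertex of $R$ with exactly $j$ coordinates at the lower end, and $m_R(\by)=0$ if $\by$ is not a vertex. As in \cite{OmSt2}, we extend $m_R$ additively to the set $\mathfrak R$ of finite formal unions of boxes, in which overlaps and repetitions are allowed. Put
\[
 \|R\|=\sum_\by|m_R(\by)|,\qquad V_F(R)=\sum_\by m_R(\by)F(\by).
\]
Thus $\|R\|$ is the number of vertices left after cancellation, counted with multiplicity.

A \emph{$p$-box} is a pair $A\leqslant B$ of functions on $\RRR^d$ that increase in each variable, vanish when a coordinate is $-\infty$, and equal $1$ at $(\infty,\dots,\infty)$. A \emph{distribution} is such a function $F$ with $V_F\geqslant0$ on boxes. Following \cite{OmSt2} we do not require right continuity, so the distributions form a compact set under pointwise convergence. A distribution with margins $\bF=(F_1,\dots,F_d)$ satisfies
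\begin{equation}\label{eq:lip}
 F(\bx')-F(\bx)\leqslant\sum_j\max\{F_j(x_j')-F_j(x_j),0\}.
\end{equation}
Hence it defines a subcopula on the product of the closures of the ranges of the $F_j$, and multilinear interpolation gives a copula $C$ with $F=C(\bF)$, as in the classical case (cf.\ \cite[Theorem 4]{OmSt2}).

A $p$-box has \emph{fixed margins} $\bF$ if both bounds have these margins. It is \emph{restricted} if moreover both bounds are quasi-copulas composed with $\bF$. It is \emph{coherent} if $A$ and $B$ are the infimum and the supremum of the distributions between them. The \emph{distance} between two $p$-boxes is $\max\{\|A-A'\|_\infty,\|B-B'\|_\infty\}$. Let
\[
 L^{(A,B)}(R)=\sum_\by\max\{m_R(\by)A(\by),\,m_R(\by)B(\by)\},
\]
and consider the following two conditions on a $p$-box.
\begin{enumerate}
\item[$(\mathrm L_N)$] $L^{(A,B)}(R)\geqslant|m_R(\bx)|\,(B(\bx)-A(\bx))$ for all $\bx$ and all $R\in\mathfrak R$ with $\|R\|\leqslant N$.
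\item[$(\mathrm C_N)$] For every set $W$ of at most $N$ points and every $\bx\in W$ there are distributions $F^-,F^+$, lying between $A$ and $B$ on $W$, with $F^-(\bx)=A(\bx)$ and $F^+(\bx)=B(\bx)$.
\end{enumerate}
Condition (1) of \cite[Theorem 12]{OmSt2}, written there as $B-A\leqslant P_O^{(A,B)}$ and $B-A\leqslant P_M^{(A,B)}$, says that $(\mathrm L_N)$ holds for every $N$. For a single rectangle in the plane the inequalities are those of \cite{MoMiPeVi}. We call a $p$-box satisfying $(\mathrm C_N)$ \emph{$N$-point coherent}. Both conditions are relatives of Walley's $n$-coherence \cite{Wall}.

\begin{lemma}\label{lem:CL}
Condition $(\mathrm C_N)$ implies Condition $(\mathrm L_N)$.
\end{lemma}

\begin{proof}
Let $W$ be the support of $m_R$. It suffices to consider $\bx\in W$. Take $F=F^-$ if $m_R(\bx)>0$ and $F=F^+$ otherwise. Then
\[
0\leqslant V_F(R)\leqslant L^{(A,B)}(R)-|m_R(\bx)|\,(B(\bx)-A(\bx)).\qedhere
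\]
\end{proof}

We use Nikolov's theorem \cite[Theorem 1]{Niko}: any $k\geqslant2$ points of $\RR^d$ can be given signs $\pm1$ so that the sum of the signs in every orthant $\{\by\mid\by\geqslant\bz\}$ is $O((\log k)^{d-1/2})$. It also holds for lists of points of $\RRR^d$ with repetitions, since only the order of the coordinates matters and equal points can be paired off with opposite signs. A \emph{test} is a function $\bz\mapsto r+s\,1_{\{\bz\leqslant\by\}}$ with $r\in\RR$, $s=\pm1$ and $\by\in\RRR^d$.

\begin{lemma}\label{lem:half}
There is a constant $K_0$ with the following property. Let $n\geqslant2$ be a power of $2$. If a convex combination of finitely many tests exceeds $K_0\eps_n$ on a finite set $Z$, then some sum of $n$ of these tests, repetitions allowed, is positive on $Z$.
\end{lemma}

\begin{proof}
After a small change of the weights, the combination is the average of a list of tests whose length is a power of $2$ not less than $n$. Suppose that the list has length $2k>n$. Apply Nikolov's theorem separately to the tests with $s_i=1$ and to those with $s_i=-1$. This gives signs $\chi_i$ for which $\sum_i\chi_i$ and all the sums $\sum_i\chi_is_i1_{\{\bz\leqslant\by_i\}}$ are $O(k\eps_k)$. Changing $O(k\eps_k)$ signs, we may assume that each sign occurs $k$ times. Keep the half with the larger sum of the constants $r_i$. At every point the average drops by at most $O(\eps_k)$. Repeat until $n$ tests remain, and note that $\sum_{j\geqslant0}\eps_{2^jn}\lesssim\eps_n$.
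\end{proof}

\begin{proposition}\label{prop:upper}
Let $(A,B)$ be a $p$-box satisfying $(\mathrm L_N)$. There is $\delta\lesssim\eps_N$ such that for every $\bx$ there are distributions $F^-,F^+$ with
\[
 A-\delta\leqslant F^\pm\leqslant B+\delta,\qquad F^-(\bx)\leqslant A(\bx)+\delta,\qquad F^+(\bx)\geqslant B(\bx)-\delta .
\]
\end{proposition}

\begin{proof}
If $N<2^{d+2}$, take $\delta=1$. Otherwise let $n$ be the largest power of $2$ with $2^{d+1}n\leqslant N$, and let $\delta=K_0\eps_n$. Obtain $(A',B')$ from $(A,B)$ either by lowering $B(\bx)$ to $A(\bx)$ or by raising $A(\bx)$ to $B(\bx)$. By $(\mathrm L_N)$,
\begin{equation}\label{eq:Lprime}
 L^{(A',B')}(R)\geqslant0\quad\text{whenever }\|R\|\leqslant N .
\end{equation}
We need a distribution between $A'-\delta$ and $B'+\delta$. By compactness it suffices to meet these bounds on an arbitrary finite mesh whose coordinate sets contain $\pm\infty$. Let $Z$ be the set of mesh points with no coordinate $-\infty$, and consider the tests $A'(\by)-1_{\{\bz\leqslant\by\}}$ and $1_{\{\bz\leqslant\by\}}-B'(\by)$ for $\by\in Z$. If some probability measure on $Z$ gives each of them expectation at most $\delta$, its distribution function will do.

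Otherwise, by the minimax theorem, a convex combination of the tests exceeds $\delta$ on $Z$. Lemma \ref{lem:half} and the inequality $A'\leqslant B'$ then give integers $k_\by$ with $\sum|k_\by|\leqslant n$ such that $g(\bz)=\sum_{\by\in Z} k_\by1_{\{\bz\leqslant\by\}}$ satisfies
\[
 \min_Zg>\sum_{\by\in Z}\max\{k_\by A'(\by),k_\by B'(\by)\}.
\]
Let $R$ contain, for each $\bz\in Z$, exactly $g(\bz)-\min g$ copies of the mesh cell with upper vertex $\bz$. Evaluating a unit mass at $\bz$ on $R$ gives $\sum_\by m_R(\by)1_{\{\bz\leqslant\by\}}=g(\bz)-\min g$. These indicators are linearly independent on $Z$. So $m_R(\by)=k_\by$ on $Z$, except that $\min g$ is subtracted at $(\infty,\dots,\infty)$. Consequently $L^{(A',B')}(R)<0$ and $\sum_Z|m_R|\leqslant2n$. Since $m_R$ sums to zero along every axis-parallel line, $\|R\|\leqslant2^d\cdot2n\leqslant N$. This contradicts \eqref{eq:Lprime}.
\end{proof}

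\section{Preparing the building blocks}\label{sec:tools}

Let $\mathcal C^*$ be the convex set of $d$-copulas that agree with the product copula $\Pi$ on the whole boundary of $[0,1]^d$. Only the following statement will be used later, and all other notation is local to this section.

\begin{proposition}\label{prop:free}
For every sufficiently large $m$ there are points $\bp^1,\dots,\bp^m\in(0,1)^d$, pairwise different in each coordinate, a number $\lambda\asymp\eps_m$, and a continuous map $t\mapsto C_t$ from $[-1,1]^m$ to $\mathcal C^*$ such that
\[
 C_t(\bp^i)=C_0(\bp^i)+\lambda t_i\qquad(i\in[m]).
\]
\end{proposition}

We claim no novelty for the exponent, which is the one found in \cite{Wei,Weng,Lei}; see also \cite{BiNeUl}. Since the boundary condition is essential for us, we give a full proof. We bound the $L^2$ entropy of $\mathcal C^*$ from below by a Riesz product, a device used for planar entropy problems by Temlyakov \cite{Teml}. For the entropy of all distribution functions see Blei, Gao and Li \cite{BlGaLi}.

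Let $k=d-1$, let $q$ be a large integer, and let $n$ be an integer with $(k-\frac12)q\leqslant n\leqslant(k-\frac14)q$. A \emph{step function} on $[0,1]^k$ is constant on the dyadic cubes of side $2^{-q}$. A dyadic box with sides $2^{-r_1},\dots,2^{-r_k}$ has \emph{shape} $r$ and \emph{level} $\sum r_j$. A probability density is \emph{$\ell$-flat} if its mean on every dyadic box of level at most $\ell$ is $1$. Let $\mathcal S_n$ be the set of shapes of level $n$ with all $r_j\leqslant q-2$. There are $M=2^n|\mathcal S_n|\asymp2^nq^{k-1}$ boxes $R$ of these shapes. Let $\Lambda_R$ be the product of the symmetric tent functions of height $1$ on the sides of $R$, and let $v_R$ be the step function obtained by averaging $2^{n/2}\Lambda_R$ over the cubes. Note that $\sum_Rv_R^2\leqslant M$ pointwise.

\begin{lemma}\label{lem:node}
There are an integer constant $b\geqslant2$ and a constant $\kappa>0$ such that the following holds for large $q$. If $\rho\leqslant2^{q/b}$ is an $(n+2k)$-flat step density, then there are at least $e^{\kappa M}$ step functions $w$ with $|w|\leqslant1$ such that
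\begin{enumerate}[(a)]
\item $w\rho$ has integral $0$ on every dyadic box of level $n+2k-b$ and on every axis-parallel segment of length $1$;
\item the vectors $Tw=(\int wv_R\rho)_R\in\RR^M$ have mutual distances at least $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We find step functions $0\leqslant u_R\leqslant v_R$ for which the matrix $G=(\int u_Rv_{R'}\rho)_{R,R'}$ satisfies
\begin{equation}\label{eq:gram}
 \operatorname{tr}G\gtrsim M,\qquad\|G\|_\HS^2\lesssim M .
\end{equation}
Flatness, applied to the product of the middle halves of the sides of $R$, gives $8^{-k}\leqslant\int v_R^2\rho\leqslant1$. For $k=1$ the boxes are disjoint and we take $u_R=v_R$.

Let $k\geqslant2$, and let $\rho_r(y)$ be the mean of $\rho$ on the box of shape $r$ containing $y$. Call $r\in\mathcal S_n$ \emph{$j$-bad at $y$} if $\rho_{r+te_j}(y)>2^{t/2}$ for some integer $t\geqslant t_0$, with $t_0$ to be chosen. Fix $j$ and some $l\neq j$. Split $\mathcal S_n$ into at most $q^{k-2}$ lines on which only $r_j$ and $r_l$ vary. On a given line let $r(i)$ be the shape with $r_j=i$. A \emph{selection} of length $\tau=\sum t_s$ is a family of disjoint intervals $[i_s,i_s+t_s)$ with $t_s\geqslant t_0$ and with $r(i_s)$ on the line. The product
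\[
 \prod_s\rho_{r(i_s)+t_se_j}
\]
has Lebesgue integral $1$. Indeed, take the largest $i_s$ and average over the binary digits of $y_j$ after the first $i_s$. The other factors do not depend on these digits, while this factor becomes $\rho_{r(i_s)}=1$; now use induction. So the product exceeds $2^{\tau/2}$ on a set of $\rho$-measure at most $2^{q/b-\tau/2}$.

Let $\alpha>0$. If at least $\alpha q$ shapes on the line are $j$-bad at $y$, then covering their indices greedily from the left gives a selection with $\tau\geqslant\alpha q$ whose product exceeds $2^{\tau/2}$ at $y$. Summing over the selections, we bound the $\rho$-measure of these $y$ by
\[
 2^{q/b-\alpha q/4}\Big(1+\sum_{t\geqslant t_0}2^{-t/4}\Big)^q\leqslant2^{-\alpha q/16},
\]
provided that $t_0=t_0(\alpha)$ is large and $b\geqslant16/\alpha$. For large $q$, the $\rho$-average number of shapes that are bad for some $j$ is therefore at most $2k\alpha q^{k-1}$. Fix $\alpha$ so that this is at most $\frac128^{-k}|\mathcal S_n|$. Let $u_R=0$ where the shape of $R$ is bad for some $j$, and $u_R=v_R$ elsewhere. Then $\operatorname{tr}G\geqslant\frac128^{-k}M$.

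Let $R,R'$ have shapes $r,r'$ and put $t=\max_j(r'_j-r_j)$. If $t\geqslant t_0$ and $G_{RR'}\ne0$, then $R\cap R'$ lies in a box of level $n+t$ on which the mean of $\rho$ is at most $2^{t/2}$. Hence $G_{RR'}\leqslant2^{-t/2}$. For any fixed $R$ and $r'$, the sum of $G_{RR'}$ over the boxes $R'$ of shape $r'$ is at most $1$. Only $O((t+1)^{k-1})$ shapes $r'$ correspond to a given $t$. So $\sum_{R'}G_{RR'}^2\lesssim1$, which proves \eqref{eq:gram}.

\emph{Step 2.} All function norms are now taken with respect to $\rho$. View $T$ as an operator on the step functions with the $L^2$ inner product, and define $U$ like $T$ with $u_R$ in place of $v_R$. Then $G=UT^*$ and $\|T\|_\HS^2,\|U\|_\HS^2\leqslant M$. Let $\Theta$ be the spectral projection of $TT^*$ for $[0,K^2]$. Its corank is at most $M/K^2$, so for a large constant $K$,
\[
 \sqrt M\,\|T^*\Theta\|_\HS\geqslant\operatorname{tr}(G\Theta)\geqslant\operatorname{tr}G-\|G\|_\HS\sqrt M/K\gtrsim M .
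\]
Let $g$ be a standard Gaussian vector in $\RR^M$ and put $Y=T^*\Theta g$. Each $Y(y)$ is centered normal with variance at most $M$, and the $\rho$-average of these variances is $\|T^*\Theta\|_\HS^2\gtrsim M$. Hence
\[
 4\kappa_1\sqrt M\leqslant\EE\|Y\|_1\leqslant\sqrt M
\]
for a constant $\kappa_1>0$. Neither $K$ nor $\kappa_1$ depends on $b$.

\emph{Step 3.} Condition (a) says that $w$ is orthogonal to a space $Z$ of step functions with
\[
\dim Z\lesssim2^{n-b}q^{k-1}+2^{q(k-1)}\lesssim(2^{-b}+2^{-q/2})M.
\]
For $z\in Z$, symmetry gives $\EE\|Y-z\|_1\geqslant\EE\|Y\|_1$. Also $\|Y-z\|_1$ is $K$-Lipschitz in $g$. By Gaussian concentration it is less than $3\kappa_1\sqrt M$ with probability at most $\exp(-\kappa_1^2M/(2K^2))$. The $L^1$ ball of radius $8\sqrt M$ in $Z$ has a $\kappa_1\sqrt M$-net with at most $(1+16/\kappa_1)^{\dim Z}$ elements. With probability at least $3/4$ we have $\|Y\|_1\leqslant4\sqrt M$, and then a point of $Z$ nearest to $Y$ lies in that ball. For a large constant $b$ and large $q$, a union bound gives $\operatorname{dist}_{L^1}(Y,Z)\geqslant2\kappa_1\sqrt M$ with probability at least $1/2$.

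By duality this distance is the maximum of $\langle g,\cdot\rangle$ on the set $\{\Theta Tw\mid|w|\leqslant1,\ w\perp Z\}$, which lies in the Euclidean ball of radius $K$. If a maximal $\kappa_1/2$-separated subset of this set has $\nu$ elements, taking expectations yields
\[
 \kappa_1\sqrt M\leqslant K\sqrt{2\log\nu}+\tfrac12\kappa_1\sqrt M .
\]
Thus $\log\nu\gtrsim M$. Since $\Theta$ is a contraction, the corresponding vectors $Tw$ are $\kappa_1/2$-separated as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Put $J=\lfloor q/(5b)\rfloor$ and $n_j=\lfloor(k-\frac14)q\rfloor-bj$. The dyadic intervals $I\subseteq[0,1]$ of length $2^{-bj}$ form \emph{generation} $j$. Let $\omega_I$ take the values $1,-1,-1,1$ on the quarters of $I$ and vanish elsewhere. It is orthogonal to affine functions.

Start with $\rho_{[0,1]}=1$. For $I$ of generation $j<J$, choose $w_I$ uniformly from the family that Lemma \ref{lem:node} gives for $\rho_I$ and $n_j$. These choices are independent given the earlier generations. For $I'\subset I$ of the next generation put $\rho_{I'}=(1+\omega_I|_{I'}\,w_I)\rho_I$. This density is $(n_{j+1}+2k)$-flat by (a) and is at most $2^J\leqslant2^{q/b}$, so the process can continue. The function
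\begin{equation}\label{eq:riesz}
 1+\sum_I\omega_I(x)w_I(y)\rho_I(y)
\end{equation}
equals $\rho_{I'}(y)\geqslant0$ for $x$ in an interval $I'$ of generation $J$. It has integral $1$ on every axis-parallel segment of length $1$. Hence it is the density of a random copula $C\in\mathcal C^*$.

Consider the orthonormal Haar functions $h_I\otimes h_R$, with $I$ of generation $j<J$ and $R$ of a shape in $\mathcal S_{n_j}$. With the univariate Haar functions positive on the right half, Fubini's theorem gives
\[
 \langle C,h_I\otimes h_R\rangle=2^{-d}|I|^{1/2}2^{-n_j/2}\int\Lambda_I(x)\Lambda_R(y)\,dC .
\]
Among the terms of \eqref{eq:riesz} of generation $j$ or later, only that of $I$ contributes, because $\Lambda_I$ is affine on the other intervals. Moreover $\int\Lambda_I\omega_I=-|I|/4$. So the vector of the coefficients belonging to $I$ equals $-2^{-d-2-n_0}|I|^{1/2}Tw_I$ plus a vector determined by the earlier generations.

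Fix $\Phi\in L^2([0,1]^d)$. Call $I$ \emph{close} if this coefficient vector is at distance less than $\kappa2^{-d-3-n_0}|I|^{1/2}$ from that of $\Phi$. By (b), at most one choice of $w_I$ makes $I$ close. The conditional probability of this is at most $e^{-H|I|}$, where $H\asymp2^{n_0}q^{k-1}$. There are at most $2^{q/5}$ intervals, of total length $J$. The close ones therefore have total length at least $J/2$ with probability at most $2^{2^{q/5}}e^{-HJ/2}\leqslant e^{-HJ/4}$. Outside this event Bessel's inequality gives
\[
 \|C-\Phi\|_2\geqslant s_q:=\kappa2^{-d-3-n_0}\sqrt{J/2}.
\]
It follows that a maximal $s_q$-separated subset of $\mathcal C^*$ has at least $e^{HJ/4}$ elements, where
\[
 HJ\asymp2^{n_0}q^{d-1}\asymp s_q^{-1}(\log(1/s_q))^{d-1/2}.
\]
These elements are $s_q/2$-separated in $L^2$ of the uniform measure on a fine mesh.

A finite set is \emph{$s$-shattered} by a class of functions if there is a function $h$ on the set such that, for every subset, some member of the class is at least $h+s$ on the subset and at most $h$ on its complement. Let $v(s)$ be the largest size of such a set. Rudelson and Vershynin \cite[Theorem 1.3]{RuVe} proved the following. If $v(2s)\leqslant v(s)/2$ for all $s>0$, then a subset of the class that is $s$-separated in $L^2$ of a finitely supported probability measure has at most $\exp(K'v(\kappa's))$ elements, with absolute constants $K',\kappa'>0$.

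The class $\mathcal C^*$ satisfies the hypothesis. Indeed, squeezing two of its members into the slabs $x\leqslant\frac12$ and $x\geqslant\frac12$, with mass $\frac12$ each, gives a member of $\mathcal C^*$ and halves their deviations from $\Pi$. Since the ratios $s_q/s_{q+1}$ are bounded, we get $v(s)\gtrsim s^{-1}(\log(1/s))^{d-1/2}$ for small $s$.

Thus for large $m$ some $m$ points are $s$-shattered with $s\asymp\eps_m$. They lie in the open cube. At the cost of halving $s$ we may move them slightly so that they differ in every coordinate. By convexity, applied to one point at a time, the vectors $(C(\bp^i))_{i}$ with $C\in\mathcal C^*$ cover a cube of side $s$. Choose a copula for each vertex of that cube, interpolate multiaffinely, and put $\lambda=s/2$.
\end{proof}

\section{Constructing the extremal $p$-box}\label{sec:example}

We encode $m^3$ flows on an expander graph in a distribution. Conservation of each flow forces a certain sum to vanish, but this cannot be detected unless more than half of the vertices on one side of the graph are inspected. The total of these sums is displayed at a single point.

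Given $N\geqslant2$, let $m$ be the least even integer for which Proposition \ref{prop:free} applies and $m^7\geqslant4N$. Let $\ell=12\cdot2^j$ satisfy $m^4\leqslant\ell<2m^4$, and put $n=3m^3$.

\subsection*{Flows and states}
By Marcus, Spielman and Srivastava \cite{MaSpSr}, repeated $2$-lifts of $K_{12,12}$ give a simple $12$-regular bipartite graph $\Gamma$, with parts $U,V$ of size $\ell$, whose second eigenvalue is at most $2\sqrt{11}$. So at least $(6-\sqrt{11})|S|\geqslant2|S|$ edges leave any set $S$ of at most half of the vertices. Color the edges properly with $1,\dots,12$, and let $e(w,k)$ be the edge of color $k$ at the vertex $w$. For a function $\beta$ on the edges put $\partial\beta(w)=\sum_{e\ni w}\beta(e)$.

\begin{lemma}\label{lem:flow}
Consider $\Gamma$, or $\Gamma$ with one vertex deleted from each part. If a function $r$ on the vertices has equal sums over the two parts, then $r=\partial\beta$ for some $\beta$ with $\|\beta\|_\infty\leqslant\|r\|_\infty$.
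\end{lemma}

\begin{proof}
Each remaining vertex loses at most one edge. Hence every cut $(S,S^c)$ has at least $\min\{|S|,|S^c|\}$ edges. Regard $r$ as a supply on $U$ and a demand on $V$. The net supply of $S$ is at most $\|r\|_\infty\min\{|S|,|S^c|\}$. Apply the max-flow min-cut theorem with capacity $\|r\|_\infty$ in both directions of every edge.
\end{proof}

A \emph{class} is a triple $\gamma=(a,b,c)\in[m]^3$. List the classes so that $p_2^b$ is nondecreasing, and give them, in this order, three consecutive indices from $[n]$ each. Split $U$ into three equal parts. Let $i(\gamma,u)$ be the first, second or third index of $\gamma$, according to the part containing $u$.

A \emph{state} $\xi$ consists of edge functions $\beta_\gamma$, one for each class, and numbers $\sigma_1,\dots,\sigma_n,\theta_0$, such that $\partial\beta_\gamma(u)=-\sigma_{i(\gamma,u)}$ for all $\gamma$ and all $u\in U$. It is \emph{balanced at} $(\gamma,v)$, where $v\in V$, if $\partial\beta_\gamma(v)=0$. It is \emph{balanced} if this holds for all pairs $(\gamma,v)$. A state determines the numbers
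\begin{align*}
 f_{\gamma uk}&=\sum_{j\leqslant k}\beta_\gamma(e(u,j))&&(0\leqslant k\leqslant12),\\
 g_{\gamma vk}&=-\sum_{j\leqslant k}\beta_\gamma(e(v,j))&&(0\leqslant k\leqslant11),\qquad g_{\gamma,v,12}=0,\\
 t_{\gamma e}&=-f_{\gamma,u,k-1}-g_{\gamma,v,k-1}&&(e=uv\text{ an edge of color }k),\\
 \theta_i&=\theta_{i-1}-\sigma_i&&(i\in[n]).
\end{align*}

\subsection*{The patchwork}
We write points as $(x,y,z)$ with $z=(z_3,\dots,z_d)$; for $d=2$ ignore $z$. The \emph{height} of the class $\gamma=(a,b,c)$ is $z_\gamma=(p_j^a+p_j^b+p_j^c)_{j\geqslant3}\in[0,3]^{d-2}$. All intervals below are compact and nondegenerate. Objects put \emph{inside} an interval are pairwise disjoint and lie in its interior. Their order is arbitrary unless it is specified.

On the $x$-axis put $X_0,\dots,X_n,I$, in this order, inside an interval $X$, and put a point $x_i$ inside each $X_i$. Continue by putting
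\begin{itemize}
\item inside $I$ intervals $I_a$, $a\in[m]$, ordered as the numbers $p_1^a$;
\item inside $I_a$ intervals $I_{au}$, $u\in U$;
\item inside $I_{au}$ intervals $I_{auc}$, $c\in[m]$, ordered as the $p_1^c$;
\item inside $I_{auc}$ intervals $I_{auck}$, $k\in[12]$;
\item inside $I_{auck}$ points $x_{\gamma uk}$, where $\gamma=(a,b,c)$ and $b\in[m]$, ordered as the $p_1^b$.
\end{itemize}
On the $y$-axis take an interval $J$ and an interval $Y_{n+1}$ strictly above it. Put
\begin{itemize}
\item inside $J$ intervals $J_b$, $b\in[m]$, ordered as the $p_2^b$;
\item inside $J_b$ intervals $J_{bv}$, $v\in V$, and intervals $Y_i$ for the indices $i$ of all classes with middle entry $b$, so that $Y_1<\dots<Y_n$;
\item inside $J_{bv}$ intervals $J_{bvc}$, $c\in[m]$, ordered as the $p_2^c$;
\item inside $J_{bvc}$ intervals $J_{bvck}$, $k\in[11]$;
\item inside $J_{bvck}$ points $y_{\gamma vk}$, where $\gamma=(a,b,c)$ and $a\in[m]$, ordered as the $p_2^a$;
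\item inside $Y_i$, $i\in[n+1]$, an interval $Y_i'$, and inside $Y_i'$ a point $y_i$.
\end{itemize}
Let $x_{\gamma u0}=\min I_{auc}$, $y_{\gamma v0}=y_{\gamma,v,12}=\min J_{bvc}$ and $y_i^0=\min Y_i'$. Read the indices of $X_i,x_i,Y_i$ modulo $n+1$. Let $\widehat X_i$ be the convex hull of $X_{i-1}\cup X_i$, and $\widehat Y_i$ that of $Y_i\cup Y_{i+1}$. A superscript $+$ denotes an enlargement at both ends, so slight that it contains no new endpoint of the intervals above.

The table lists six types of \emph{patches}. Each patch has a \emph{frame}, which is the interior of the rectangle shown. It also has one or $m$ \emph{plateaus}, to which a state assigns the values in the last column. Frames of the same type are disjoint.
\[
\begin{array}{c|l|l|l|l}
\text{type}&\text{one patch for each}&\text{frame}&\text{plateaus}&\text{value}\\\hline
f&a,u,c,\ k\in[12]&I_{auck}\times J&\{x_{\gamma uk}\}\times J_b,\ b\in[m]&f_{\gamma uk}\\
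g&b,v,c,\ k\in[11]&I\times J_{bvck}&I_a\times\{y_{\gamma vk}\},\ a\in[m]&g_{\gamma vk}\\
t&a,b,\ e=uv&I_{au}\times J_{bv}&I_{auc}\times J_{bvc},\ c\in[m]&t_{\gamma e}\\
\sigma&i\in[n]&X^+\times Y_i'&X\times\{y_i\}&\sigma_i\\
\theta&0\leqslant i\leqslant n&X_i\times\widehat Y_i^+&\{x_i\}\times\widehat Y_i&\theta_i\\
\tau&i\in[n+1]&\widehat X_i^+\times Y_i&\widehat X_i\times Y_i'&-\theta_{i-1}
\end{array}
\]
To each patch we attach continuous univariate distributions $\mathbf H=(H_1,\dots,H_d)$, where $H_1$ and $H_2$ rise from $0$ to $1$ on the sides of the frame.

For a patch of type $f$, $g$ or $t$ we require that $\mathbf H=\bp^r$ on the plateau with running index $r\in[m]$, taken at the height of its class. The prescribed orders and the definition of $z_\gamma$ make this possible. Such a patch carries a distribution $C_s(\mathbf H)$, $s\in[-1,1]^m$, with $C_s$ from Proposition \ref{prop:free}. There are $35m^2\ell$ of these patches, and each gets the weight $1/(70m^2\ell)$.

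For the other $3n+2$ patches we require that $\mathbf H=(\frac12,\dots,\frac12)$ on the plateau, at all heights in $[0,3]^{d-2}$. They carry the copula $\Pi(\mathbf u)+s\prod_ju_j(1-u_j)$, $|s|\leqslant1$, which belongs to $\mathcal C^*$, composed with $\mathbf H$. Each gets the weight $1/(6n+4)$.

Call a state $\xi$ \emph{admissible} if its values of types $f,g,t$ are at most $\lambda/(70m^2\ell)$ in modulus and its other values are at most $4^{-d}/(6n+4)$ in modulus. We can then choose the parameter $s$ of each patch so that, on every plateau at the stated heights, the weighted distribution of the patch differs from the one with $s=0$ by the value in the table. Let $F_\xi$ be the weighted sum of all the patches, and let $F_0$ correspond to the zero state.

The admissible states form a compact set, and $F_\xi$ depends continuously on $\xi$. All $F_\xi$ have the same continuous margins $\bG$. Since the copulas belong to $\mathcal C^*$, a patch contributes to $(F_\xi-F_0)(x,y,z)$ only if its frame contains $(x,y)$. We then call all the values of that patch \emph{visible} from $(x,y,z)$. States with the same visible values give the same value of the distribution at that point.

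Put $\eta=\kappa_0\lambda/(m^2\ell)$, where $\kappa_0>0$ is a small constant. Then
\begin{equation}\label{eq:eta}
 \eta\asymp\eps_m/m^6\asymp\eps_N .
\end{equation}
Since $n^2\eta\leqslant9\kappa_0$, we can choose $\kappa_0$ so that every state with
\begin{equation}\label{eq:adm}
 \|\beta_\gamma\|_\infty\leqslant100\eta,\qquad|\sigma_i|\leqslant100\eta,\qquad|\theta_i|\leqslant100n\eta\qquad\text{for all }\gamma,i
\end{equation}
is admissible.

\subsection*{Coherence on $N$ points}
Let $S$ be a set of at most $N$ pairs $(\gamma,v)$. Since $N\leqslant m^3\ell/4$, we can select exactly $m^3/2$ classes that each occur in at most $\ell/2$ of these pairs. For a selected class $\gamma$ set its three numbers $\sigma_i$ equal to $\eta$. Prescribe $\partial\beta_\gamma=-\eta$ on $U$, and spread the total $-\ell\eta$ evenly over the vertices $v\in V$ with $(\gamma,v)\notin S$. Lemma \ref{lem:flow} gives such a $\beta_\gamma$ with $\|\beta_\gamma\|_\infty\leqslant2\eta$. For the other classes set everything equal to $0$, and let $\theta_0=0$. The resulting state $\xi_S$ is admissible and balanced at all pairs of $S$. It has $\theta_n=-n\eta/2$, regardless of $S$.

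\begin{lemma}\label{lem:repair}
To every point $\bx=(x,y,z)$ with $y\notin Y_{n+1}$ one can assign a pair $\pi(\bx)=(\gamma,v)$ with the following property. If $\pi(\bx)\in S$, then $F_{\xi_S}(\bx)=F_\xi(\bx)$ for some balanced admissible state $\xi$.
\end{lemma}

\begin{proof}
Suppose first that $x\notin I$, and let $\pi(\bx)$ be arbitrary. The visible values are determined by one $\sigma_i$ and one $\theta_j$. This is clear outside the frames of type $\tau$. In the $i$-th such frame, $i\leqslant n$, only $\sigma_i$, $\pm\theta_{i-1}$ and $\theta_i=\theta_{i-1}-\sigma_i$ can be visible. Keep $\sigma_i$, give another index of the same class the value $-\sigma_i$, and set the other $\sigma$'s equal to $0$. Lemma \ref{lem:flow} supplies edge functions that make the state balanced. Choose $\theta_0$ so that $\theta_j$ is unchanged. The new state satisfies \eqref{eq:adm}.

Now let $x\in I$. Choose $a,u,c,b,v$ so that $x\in I_{au}$, $x\in I_{auc}$ and $y\in J_{bv}$, as far as such indices exist, and arbitrarily otherwise. Put $\pi(\bx)=((a,b,c),v)$. Only the types $f,g,t,\sigma$ can be visible. At most one $\sigma_i$ is visible, and if one is, then no value of type $g$ or $t$ is. Visible values of types $f,g,t$ depend only on edges at $u$ and $v$. Those of type $f$ belong to classes $(a,\cdot,c)$, and those of types $g,t$ to classes $(\cdot,b,\cdot)$.

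We modify $\xi_S$ in each class $\gamma$ separately. First we arrange that $\partial\beta_\gamma(v)=0$ by changing at most one edge.
\begin{itemize}
\item If $\gamma=(a,b,c)$, this holds already, because $\pi(\bx)\in S$.
\item If $\gamma$ has no visible value of type $g$ or $t$, change an edge at $v$ that is not incident with $u$.
\item In the remaining case $\gamma$ has no visible value of type $f$ or $\sigma$. Change $e(v,12)$, on which no value of type $g$ or $t$ depends.
\end{itemize}
The changed edge has modulus at most $22\eta$. Next put $\sigma_{i(\gamma,u)}=-\partial\beta_\gamma(u)$, which does not alter a visible $\sigma$. Among the other two indices of $\gamma$, choose one whose $\sigma$ is not visible, and reset that $\sigma$ so that the three sum to $0$. All three are at most $45\eta$ in modulus.

Finally keep the edges at $u$ and $v$, and redefine the others by Lemma \ref{lem:flow}, applied to $\Gamma$ without $u$ and $v$. We require $\partial\beta_\gamma=-\sigma_{i(\gamma,\cdot)}$ on $U$ and $\partial\beta_\gamma=0$ on $V$. These requirements sum to $0$ on both parts and are met at $u$ and $v$. So the residual requirements have equal sums on the two parts, and they are at most $67\eta$ in modulus. With $\theta_0=0$ we obtain a balanced state that satisfies \eqref{eq:adm} and has the same visible values as $\xi_S$.
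\end{proof}

If $y\in Y_{n+1}$, the visible values depend only on $\theta_0$ and $\theta_n$. Hence $F_{\xi_S}(\bx)=F_{\xi_\emptyset}(\bx)$ for all $S$ at such points. Define $A(\bx)$ and $B(\bx)$ as the minimum and the maximum of $F_\xi(\bx)$ over all balanced admissible states $\xi$, with $\xi_\emptyset$ also allowed when $y\in Y_{n+1}$. Clearly $A\leqslant F_0\leqslant B$.

\begin{proposition}\label{prop:local}
The pair $(A,B)$ is a restricted $p$-box with margins $\bG$. It satisfies $(\mathrm C_N)$, and the distributions in that condition can be chosen with margins $\bG$.
\end{proposition}

\begin{proof}
Let $|W|\leqslant N$, and let $S$ consist of the pairs that Lemma \ref{lem:repair} assigns to points of $W$. Then $F_{\xi_S}$ lies between $A$ and $B$ on $W$. So does every $F_\xi$ with $\xi$ balanced and admissible. At each point of $W$, both bounds are attained by distributions of these two kinds. This is $(\mathrm C_N)$.

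Taking $W=\{\bx,\bx'\}$, we see that $A$ and $B$ inherit \eqref{eq:lip} with the margins $\bG$. They also inherit the boundary values of the $F_\xi$. As each $G_j$ is onto $[0,1]$, both bounds are quasi-copulas composed with $\bG$.
\end{proof}

\subsection*{Failure of coherence}
At the point $\bs=(x_0,y_{n+1}^0,0)$ we have $F_\xi-F_0=\theta_0-\theta_n$. Therefore
\begin{equation}\label{eq:switch}
 B(\bs)\geqslant F_0(\bs)+n\eta/2 .
\end{equation}

\begin{proposition}\label{prop:global}
If $F$ is any distribution with $A-\delta\leqslant F\leqslant B+\delta$, then $|F(\bs)-F_0(\bs)|\lesssim n\delta$.
\end{proposition}

\begin{proof}
Put $\psi=F-F_0$ and write $\approx$ for equality up to $O(\delta)$. We have $|\psi|\leqslant\delta$ wherever $A=B=F_0$. This includes all points with $(x,y)$ in no frame. By the table it also includes the points
\begin{align}
 &(x_{\gamma,u,k-1},y_{\gamma,v,k-1},z_\gamma),\quad(x_{\gamma uk},y_{\gamma vk},z_\gamma)&&(uv\text{ an edge of color }k),\label{eq:pin1}\\
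 &(x_{\gamma,u,12},y_{i(\gamma,u)},z_\gamma)&&(u\in U),\label{eq:pin2}\\
 &(x_i,y_i,0)\quad(i\in[n]),\qquad(x_{i-1},y_i^0,0)&&(i\in[n+1]).\label{eq:pin3}
\end{align}
Indeed, $F_\xi-F_0$ vanishes at these points for every admissible state, except at the second point of \eqref{eq:pin1} with $k=12$. There it equals $\partial\beta_\gamma(v)$, which is $0$ for balanced states.

Call the following rectangles \emph{strips}:
\[
 I_{auc}\times J_b,\qquad I_a\times J_{bvc},\qquad X\times Y_i',\qquad X_i\times\widehat Y_i,\qquad\widehat X_i\times Y_i .
\]
Comparison with the table shows two facts. No corner of a strip lies in a frame. And if the frame of a patch meets a strip, then one side of the strip is contained in the corresponding side of a plateau of that patch. So for every patch, $H_1$ or $H_2$ is constant on the corresponding side of the strip. At any height $z$, a strip therefore has volume $0$ with respect to $F_0(\cdot,\cdot,z)$, and volume at most $4\delta$ with respect to $F(\cdot,\cdot,z)$. Both functions are $2$-increasing, so
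\begin{equation}\label{eq:strip}
 \psi(x',y',z)-\psi(x,y',z)\approx\psi(x',y,z)-\psi(x,y,z)
\end{equation}
whenever $(x,y)$ and $(x',y')$ lie in a common strip.

Let $x_*=\min X$ and $\tilde\sigma_i=\psi(x_*,y_i,0)$. Only patches of type $\sigma$ have mass in $\{x\leqslant x_*\}$. Hence for $j\geqslant3$ the box $\{x\leqslant x_*,\ 0<z_j\leqslant3\}$ has $F_0$-volume $0$. Its $F$-volume is a difference of two values with $y=\infty$, so it is at most $2\delta$. It follows that $\psi(x_*,y_i,z)\approx\tilde\sigma_i$ for $z\in[0,3]^{d-2}$. The strip $X\times Y_i'$ now gives
\begin{equation}\label{eq:wire}
 \psi(x,y_i,z)-\psi(x,y_i^0,z)\approx\tilde\sigma_i\qquad(i\in[n],\ x\in X,\ z\in[0,3]^{d-2}).
\end{equation}

Fix a class $\gamma=(a,b,c)$. Put $\tilde f_{uk}=\psi(x_{\gamma uk},\min J_b,z_\gamma)$ and $\tilde g_{vk}=\psi(\min I_a,y_{\gamma vk},z_\gamma)$. Pass from the first point of \eqref{eq:pin1} to the second, one coordinate at a time, and use \eqref{eq:strip} in $I_a\times J_{bvc}$ and in $I_{auc}\times J_b$. For each edge $uv$ of color $k$ we get
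\[
 \tilde f_{uk}-\tilde f_{u,k-1}+\tilde g_{vk}-\tilde g_{v,k-1}\approx0 .
\]
Sum over all edges. The sums telescope and $\tilde g_{v,12}=\tilde g_{v0}$, so $\sum_u(\tilde f_{u,12}-\tilde f_{u0})=O(\ell\delta)$. On the other hand, let $i=i(\gamma,u)$. The point $(x_{\gamma u0},y_i^0)$ lies in no frame, so \eqref{eq:strip}, \eqref{eq:pin2} and \eqref{eq:wire} give
\[
 \tilde f_{u,12}-\tilde f_{u0}\approx\psi(x_{\gamma,u,12},y_i,z_\gamma)-\psi(x_{\gamma u0},y_i,z_\gamma)\approx-\tilde\sigma_i .
\]
Each index of $\gamma$ occurs for $\ell/3$ vertices $u$. So the three numbers $\tilde\sigma_i$ of the class have sum $O(\delta)$. Summing over the classes,
\begin{equation}\label{eq:total}
 \sum_{i=1}^n\tilde\sigma_i=O(n\delta).
\end{equation}

Finally put $\tilde\theta_j=\psi(x_j,\min\widehat Y_j,0)$, with $j$ read modulo $n+1$. The strip $X_j\times\widehat Y_j$ gives $\psi(x_j,\min Y_i,0)\approx\tilde\theta_j$ for $i=j,j+1$, because the points $(\min X_j,\min Y_i)$ lie in no frame. The strip $\widehat X_i\times Y_i$ and \eqref{eq:pin3} then give $\psi(x_i,y_i^0,0)\approx\tilde\theta_i-\tilde\theta_{i-1}$ for $i\in[n+1]$. Summing around the cycle,
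\[
 \psi(\bs)+\sum_{i=1}^n\psi(x_i,y_i^0,0)=O(n\delta).
\]
By \eqref{eq:pin3} and \eqref{eq:wire} we have $\psi(x_i,y_i^0,0)\approx-\tilde\sigma_i$ for $i\in[n]$. So \eqref{eq:total} completes the proof.
\end{proof}

\section{The quantitative versions of Sklar's theorem}\label{sec:sklar}

\begin{theorem}[Quantitative Imprecise Sklar's Theorem for Fixed Margins]\label{thm:main}
For every $d\geqslant2$ there are constants $K_d,\kappa_d>0$ such that the following holds for all $N\geqslant2$.
\begin{enumerate}[(i)]
\item Let $(A,B)$ be a $p$-box with arbitrary fixed margins $\bF$ that satisfies $(\mathrm L_N)$, for instance an $N$-point coherent one. Then there is a coherent imprecise copula $(P,Q)$ with
\[
 \max\{\|A-P(\bF)\|_\infty,\|B-Q(\bF)\|_\infty\}\leqslant K_d\frac{(\log N)^{d-1/2}}N .
\]
\item For any margins $\bF$ that are continuous on $\RRR$ there is an $N$-point coherent restricted $p$-box with these margins, containing a distribution, whose distance from every coherent $p$-box is at least
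\[
 \kappa_d\frac{(\log N)^{d-1/2}}N .
\]
In particular, for such margins the order of the error in (i) is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ By Lemma \ref{lem:CL}, $N$-point coherence implies $(\mathrm L_N)$. The margins of each distribution $F^\pm$ of Proposition \ref{prop:upper} are within $\delta$ of $\bF$. If $C$ is a copula of $F^\pm$, the Lipschitz property gives $\|C(\bF)-F^\pm\|_\infty\leqslant d\delta$. Let $P$ and $Q$ be the infimum and the supremum of the copulas obtained for all points $\bx$ and both signs. Then $(P,Q)$ is coherent, and both errors are at most $(d+1)\delta$.

$(ii)$ By Proposition \ref{prop:local}, the $p$-box $(A,B)$ of Section \ref{sec:example} equals $(P_0(\bG),Q_0(\bG))$ for quasi-copulas $P_0\leqslant Q_0$. The copulas of the distributions $F_\xi$ show that $(P_0(\bF),Q_0(\bF))$ is $N$-point coherent and contains a distribution. Let $(A',B')$ be a coherent $p$-box at distance $\delta$ from it.

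By continuity there are nondecreasing maps $\varphi_j$ of $\RRR$ that fix $\pm\infty$ and satisfy $F_j\circ\varphi_j=G_j$. Write $\varphi=\varphi_1\times\dots\times\varphi_d$. By coherence and compactness, some distribution $F'$ between $A'$ and $B'$ attains $B'$ at $\varphi(\bs)$. The distribution $F=F'\circ\varphi$ then satisfies $A-\delta\leqslant F\leqslant B+\delta$ and $F(\bs)\geqslant B(\bs)-\delta$. Now \eqref{eq:switch} and Proposition \ref{prop:global} give $n\eta/2\leqslant\delta+O(n\delta)$. So $\delta\gtrsim\eta$, and \eqref{eq:eta} finishes the proof.
\end{proof}

\textbf{Remark.} Suppose that a $p$-box with fixed margins satisfies $(\mathrm L_N)$ for every $N$. For a fixed point $\bx$ and a fixed sign, the copulas in the proof of (i) have a uniformly convergent subsequence as $N\to\infty$. Its limit $C$ satisfies $A\leqslant C(\bF)\leqslant B$ and attains the chosen bound at $\bx$. Taking the envelopes of these limits gives $A=P(\bF)$ and $B=Q(\bF)$ exactly. Conversely, such a representation implies coherence, and hence every $(\mathrm L_N)$ by Lemma \ref{lem:CL}. This recovers the equivalences of \cite[Theorem 12]{OmSt2} in every dimension.

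\begin{corollary}
For all $d\geqslant2$ and $N\geqslant2$ there are $d$-variate quasi-copulas $P_0\leqslant Q_0$ that do not form a coherent imprecise copula, although on every set of $N$ points they agree with one.
\end{corollary}

\begin{proof}
Take $P_0,Q_0$ from the preceding proof. On a given set of $N$ points they agree with the envelopes of the at most $2N$ copulas provided by Proposition \ref{prop:local}.
\end{proof}

Thus no system of conditions, each involving at most $N$ points, can characterize coherent imprecise copulas. The counterexample of \cite{OmSt1} established this for the particular four-point conditions of \cite{MoMiPeVi}.

When the margins vary, a single imprecise copula no longer suffices \cite{MoMiPeVi,OmSt2}. As in \cite[Theorem 14]{OmSt2}, we use one for each tuple of margins.

\begin{theorem}[General Quantitative Imprecise Sklar's Theorem]\label{thm:general}
Let $d\geqslant2$ and $N\geqslant2$, and let $(A,B)$ be any $d$-variate $p$-box satisfying $(\mathrm L_N)$. Then there are a nonempty set $\mathcal M$ of tuples of margins and coherent imprecise copulas $(P_\bF,Q_\bF)$, $\bF\in\mathcal M$, such that
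\[
 \max\Big\{\big\|A-\inf_{\bF\in\mathcal M}P_\bF(\bF)\big\|_\infty,\ \big\|B-\sup_{\bF\in\mathcal M}Q_\bF(\bF)\big\|_\infty\Big\}\leqslant K_d\frac{(\log N)^{d-1/2}}N .
\]
For some $N$-point coherent $p$-box, every such family has error at least $\kappa_d\eps_N$.
\end{theorem}

\begin{proof}
Group the distributions $F^\pm$ of Proposition \ref{prop:upper}, for all $\bx$, according to their margins. Choose a copula for each of them, and let $P_\bF$ and $Q_\bF$ be the envelopes of the copulas in the group with margins $\bF$. Then $\inf_\bF P_\bF(\bF)$ and $\sup_\bF Q_\bF(\bF)$ are the envelopes of all the $F^\pm$, so they are within $\delta$ of $A$ and $B$. For any nonempty family of coherent imprecise copulas, these two functions form a coherent $p$-box. The last claim therefore follows from Theorem \ref{thm:main}(ii).
\end{proof}

\end{document}
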